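\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{thm}{Theorem}
\newtheorem{assumptions}{Assumptions}[section]
\theoremstyle{definition}
\newtheorem{defn}[assumptions]{Definition}
\newtheorem{remark}[assumptions]{Remark}
\newtheorem{example}[assumptions]{Example}

\begin{document}

\title[A Short Proof of Metastability]{A Short Proof of the Metastability Formula for Continuous Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mangoubi, Pillai and Smith gave conditions under which the spectral gap of a multimodal reversible Markov chain has the same logarithmic asymptotics as the smallest conductance of its modes. We prove their formula by estimating the Rayleigh quotient directly. The proof needs no exit-time estimate, no coalescing coupling and no convergence theorem for Markov chains. It controls both ends of the spectrum and dispenses with several of the original hypotheses. Two of those hypotheses must be read as the original proof uses them rather than as they are printed, and we give examples showing that this is unavoidable. As an application, we find the exponential rate of the spectral gap of random walk Metropolis on a mixture of two Gaussians.
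\end{abstract}

\maketitle

\section{Introduction}

When the target of a Markov chain has several well-separated modes, each mode is a bottleneck and so gives an upper bound on the spectral gap. The difficulty is to show that nothing else slows the chain down. Let $\{Q_\beta\}_{\beta\ge0}$ be reversible kernels on a space divided into modes $S^{(1)},\ldots,S^{(k)}$. Write $\lambda_\beta$ and $\Phi_\beta$ for the spectral gap and the conductance of $Q_\beta$, and $\Phi_{\min}$ for the least conductance of a mode. The main result of Mangoubi, Pillai and Smith \cite[Lemma 3.4]{MPS18} gives conditions under which
\begin{equation}\label{EqMain}
\lim_{\beta\to\infty}\frac{\log\lambda_\beta}{\log\Phi_{\min}}
=\lim_{\beta\to\infty}\frac{\log\Phi_\beta}{\log\Phi_{\min}}=1 .
\end{equation}
Their proof, the only one we know of, begins with a bound on the exit time from a mode. It runs two copies of the chain until they share a mode, and then joins them through a maximal coupling of two auxiliary chains. A drift-and-minorization lemma from \cite{MS17} turns this into a total variation bound, and a theorem of \cite{RR97} turns that into a spectral gap.

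Our proof of \eqref{EqMain}, given in Theorem \ref{ThmMain}, uses none of these steps. Its only outside ingredient is the variational formula for the norm of a self-adjoint operator. Our hypotheses are weaker than those of \cite{MPS18}, once two slips in the latter are corrected: a ball is centred at the wrong point, and a polynomial appears in place of its reciprocal. If either slip is left in place, \eqref{EqMain} is false (see Remark \ref{RemCompare} and Appendix \ref{SecAppendix}).

The argument draws on two bodies of work. From \textit{decomposition bounds} (see \cite{MR02,JSTV04}, and \cite{Qin25,Qin26} for recent accounts) we take the plan of treating variation within modes and between modes separately. The standard bounds of this kind require a spectral gap for the chain restricted to each mode, whereas here that chain is only known to mix from part of the mode. From \textit{Lyapunov proofs of Poincar\'e inequalities} (see \cite{BBCG08}, and \cite{TM20,ALPW22} in discrete time) we take Inequality \eqref{IneqSchur} below. The bounds in those papers deteriorate with the additive constant in the drift condition, which here may be exponentially large; a truncation avoids this loss. Two further devices are also old. Centring at a median is familiar from proofs of Cheeger's inequality, and the link between sign patterns and the bottom of the spectrum appears in \cite{DR94,Tre12}.

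The idea is to follow a function $f$ that changes little in one step of the chain. Started deep inside a mode, the chain soon has a fair chance of being on the other side of the median of $f$, so $f$ was close to that median to begin with. The flow between modes forces the medians to be close to each other, and the drift condition carries the conclusion into the tails. Finally, mixing prevents the sign of $f$ from alternating, which excludes spectrum near $-1$.

We illustrate the result with the example of \cite{MPS18}, the random walk Metropolis chain with $\mathcal N(0,\sigma^2)$ increments and target
\begin{equation}\label{EqMixture}
\pi_\sigma=\tfrac12\mathcal N(-1,\sigma^2)+\tfrac12\mathcal N(1,\sigma^2).
\end{equation}
Its spectral gap is $\exp(-(\frac25+o(1))\sigma^{-2})$ as $\sigma\to0$. This corrects the constant $\frac12$ given there.

\subsection{Guide to Paper}
Section \ref{SecPrelim} fixes notation. Section \ref{SecMain} contains the main theorem and its entire proof. Section \ref{SecAppl} treats the Gaussian mixture, and Appendix \ref{SecAppendix} gives the two counterexamples. All comments on \cite{MPS18} refer to its arXiv text. Its separate result on exit times \cite[Lemma 3.2]{MPS18} is neither used nor reproved here.

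\section{Preliminaries}\label{SecPrelim}

\subsection{Basic Notation}
Let $\pi$ be a probability measure with a density on a convex set $\Omega\subset\mathbb R^d$, and let $Q$ be a transition kernel that is reversible for $\pi$. This is the setting in which \cite{MPS18} defines the spectral gap. Reversibility says that the \textit{flow}
\[
F(A,B)=\int_A Q(x,B)\,\pi(dx)
\]
is symmetric in $A$ and $B$. We write $\pi|_S$ for $\pi$ conditioned on $S$. The chain with kernel $Q$ is $\{X_t\}_{t\ge0}$, and $\tau_A=\inf\{t\ge0:X_t\in A\}$. Chains start from $\pi$ unless a starting point is shown, as in $\P_x$ or $\E_x$. The symbol $\|\cdot\|$ denotes the $L^2$ norm, both of real functions on $(\Omega,\pi)$ and of random variables.

When these objects depend on $\beta$, we write $a\lesssim b$ if $a\le q(\beta)\,b$ for some polynomial $q$ and all $\beta>\beta_0$. Neither $q$ nor $\beta_0$ may depend on a test function appearing in $a$ and $b$.

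\subsection{Conductance and the spectral gap}
The \textit{spectral gap} $\lambda$ is one minus the norm of $Q$ on the mean-zero functions in $L^2(\pi)$, so it takes account of negative spectrum. Define the seminorms
\[
D(f)=\|f(X_1)-f(X_0)\|,\qquad D_+(f)=\|f(X_1)+f(X_0)\| .
\]
Both are at most $2\|f\|$, and their squares are $2\|f\|^2\mp2\langle f,Qf\rangle$. Since $Q$ is self-adjoint,
\begin{equation}\label{EqRayleigh}
2\lambda=\inf\big\{\min(D(f),D_+(f))^2\,:\,\pi(f)=0,\ \|f\|=1\big\}.
\end{equation}
The \textit{conductance} of a set is $\Phi(S)=F(S,S^c)/\pi(S)$, and that of the chain is $\Phi=\inf\{\Phi(A):0<\pi(A)<\frac12\}$. Whenever $0<\pi(S)<1$,
\begin{equation}\label{IneqEasy}
\lambda\le2\Phi\le\frac{2F(S,S^c)}{\min(\pi(S),\pi(S^c))}.
\end{equation}
The first inequality is the easy half of Cheeger's inequality \cite{LS88}: test \eqref{EqRayleigh} with a multiple of $\one_A-\pi(A)$. For the second, take $A$ to be the lighter of $S$ and $S^c$, approximating it from within if its mass is exactly $\frac12$.

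\subsection{Restricted Chains}
Fix a partition $\Omega=\sqcup_{i=1}^kS^{(i)}$ into sets of positive mass. Let $\Phi_{\min}$ and $\Phi_{\max}$ be the least and greatest of the numbers $\Phi(S^{(i)})$.

\begin{defn}[Restricted Chain]
The \textit{restricted chain} $\{\hat X_t\}_{t\ge0}$, with kernel $\hat Q$, proposes a move from $Q$ and makes it unless it leads to a different piece of the partition. In that case it stays where it is.
\end{defn}

On $S^{(i)}$, this is the Metropolis--Hastings chain with proposal $Q$ and target $\pi|_{S^{(i)}}$. Thus $\hat Q$ preserves each $\pi|_{S^{(i)}}$, and hence $\pi$. Taking $\hat X_0=X_0$ and using $X_1$ as the first proposal gives
\begin{equation}\label{IneqRestrict}
\|f(\hat X_1)-f(\hat X_0)\|\le D(f),\qquad \P[\hat X_1\ne X_1]\le\Phi_{\max}.
\end{equation}

\section{Generic Metastability Bounds}\label{SecMain}

Now let $Q=Q_\beta$ and $\pi=\pi_\beta$ depend on $\beta$. The number $k\ge2$ of modes is fixed, and $\pi(S^{(i)})\ge c_1$ for a constant $c_1>0$. Each mode contains a ``good'' set $G^{(i)}\subset S^{(i)}$, and we put $G=\cup_iG^{(i)}$. All sets and functions may depend on $\beta$, which we usually leave out of the notation.

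\subsection{Conditions for Metastability}
We ask that the restricted chain mix quickly from $G$, that the full chain be pulled towards $G$, and that the good sets communicate.

\begin{assumptions}\label{Assume}
There are a constant $c>0$ and a positive integer $r=r(\beta)$, bounded by a polynomial, such that the following hold for all large $\beta$.
\begin{enumerate}
\item \textbf{Small Conductance:} $0<\Phi_{\min}\le\Phi_{\max}\le e^{-c\beta}$.
\item \textbf{Mixing from Good Sets:} For all $i$ and all $x\in G^{(i)}$,
\[
\|\hat Q^{r}(x,\cdot)-\pi|_{S^{(i)}}\|_{\TV}\le\tfrac14 .
\]
\item \textbf{Drift outside Good Sets:} Some measurable $V:\Omega\to(0,\infty)$ satisfies
\[
(QV)(x)\le(1-1/r)V(x)\qquad\text{for all }x\notin G .
\]
\item \textbf{Entry through Good Sets:} For all $i\ne j$ and all $x\in S^{(i)}$,
\[
Q(x,S^{(j)}\setminus G^{(j)})\le\Phi_{\min}^4 .
\]
\item \textbf{Connectedness:} Join distinct $i,j\in\{1,\ldots,k\}$ by an edge if
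\[
\inf_{x\in S^{(i)}}\P_x\big[\tau_{(S^{(i)})^c}<\infty,\ X_{\tau_{(S^{(i)})^c}}\in S^{(j)}\big]\ge1/r
\]
and the same holds with $i$ and $j$ exchanged. If $k\ge3$, this graph is connected.
\end{enumerate}
\end{assumptions}

Each condition remains true when $r$ is increased, so nothing is lost by using a single $r$.

\begin{remark}[Comparison with the Original Hypotheses]\label{RemCompare}
Parts \textbf{(1)}, \textbf{(2)} and \textbf{(4)} are contained in Assumptions 3.3 of \cite{MPS18}, where Part \textbf{(2)} is required with $\beta^{-2}\Phi_{\min}$ in place of $\frac14$. The two corrections concern the remaining parts.

For Part \textbf{(3)}, \cite{MPS18} takes $V(x)=e^{\beta\min_i|x-s_i|}$ for some points $s_i\in G^{(i)}$ and assumes
\begin{equation}\label{IneqOldDrift}
QV\le(1-1/r_3)V+r_4e^{\ell\beta},\qquad B_m(0)\subset G,\qquad 0\le\ell<m,
\end{equation}
with $r_3,r_4$ bounded by polynomials. The proof there uses $G$ as the small set in a drift-and-minorization argument in the style of \cite{Ros95}. Such an argument requires
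\begin{equation}\label{IneqLevel}
V\ge2r_3r_4e^{\ell\beta}\quad\text{outside }G.
\end{equation}
For large $\beta$ this follows from $\ell<m$ if $G$ contains the balls $B_m(s_i)$, but it does not follow from $B_m(0)\subset G$. We therefore read \eqref{IneqLevel} as part of the hypothesis. Together with \eqref{IneqOldDrift}, it gives Part \textbf{(3)} for any $r\ge2r_3$.

In Part \textbf{(5)}, the threshold is printed in \cite{MPS18} as a function $r_5$ bounded by a polynomial. This would allow it to be arbitrarily small. The passage from (3.14) to (3.15) there needs it to be at least the reciprocal of a polynomial, which is what we assume.

We do not need the other hypotheses of \cite{MPS18}. These are the lower bound on $Q(x,S^{(i)})$ for $x\in S^{(i)}$ and all the conditions on the covering sets $W^{(i)}\supset G^{(i)}$.
\end{remark}

\subsection{Metastability and Spectral Gaps}

\begin{thm}[Spectral Gap and Conductance]\label{ThmMain}
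Under Assumptions \ref{Assume},
\[
\Phi_{\min}\lesssim\lambda_\beta\le2\Phi_\beta\le2\Phi_{\min}/c_1 .
\]
Consequently \eqref{EqMain} holds.
\end{thm}

\begin{proof}
The upper bounds follow from \eqref{IneqEasy}. Since $|\log\Phi_{\min}|\ge c\beta$, polynomial factors do not affect \eqref{EqMain}. It remains to prove the lower bound.

Distance to stationarity does not increase with time, so the mixing assumption gives
\begin{equation}\label{IneqHalf}
\hat Q^t(x,A)\ge\tfrac14\qquad\text{whenever }x\in G^{(i)},\ t\ge r\text{ and }\pi|_{S^{(i)}}(A)\ge\tfrac12 .
\end{equation}
Fix $f\in L^2(\pi)$, and let $m_i$ be a median of $f$ under $\pi|_{S^{(i)}}$.

\medskip
\textbf{Step 1: Within a good set.}
Let $x\in G^{(i)}$. Apply \eqref{IneqHalf} to $A=\{f\le m_i\}$ if $f(x)\ge m_i$, and to $A=\{f\ge m_i\}$ otherwise. Every $y\in A$ has $|f(y)-f(x)|\ge|f(x)-m_i|$, so
\[
(f(x)-m_i)^2\le4\,\E_x\big[(f(\hat X_r)-f(x))^2\big].
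\]
Integrate over $G^{(i)}$, split the increment into $r$ single steps, and use \eqref{IneqRestrict}:
\begin{equation}\label{IneqLocal}
\|(f-m_i)\one_{G^{(i)}}\|\le2\|f(\hat X_r)-f(\hat X_0)\|\le2rD(f).
\end{equation}

\medskip
\textbf{Step 2: Between good sets.}
Let $\{i,j\}$ be an edge of the graph in Part \textbf{(5)}. Write $S=S^{(i)}$, and let $h(x)$ be the probability that the chain started at $x\in S$ first leaves $S$ by entering $S^{(j)}$. Then $h\ge1/r$ and $h(x)=Q(x,S^{(j)})+\int_SQ(x,dy)h(y)$. Integrating over $S$ and using reversibility,
\[
\int_Sh\,d\pi=F(S,S^{(j)})+\int_Sh(y)Q(y,S)\,\pi(dy).
\]
Therefore
\[
F(S,S^{(j)})=\int_Sh(y)Q(y,S^c)\,\pi(dy)\ge F(S,S^c)/r\ge c_1\Phi_{\min}/r .
\]
(If $k=2$, this lower bound is immediate, and we count $\{1,2\}$ as an edge.) By Part \textbf{(4)} and the symmetry of $F$, almost all of this flow runs between the good sets:
\[
F(G^{(i)},G^{(j)})\ge c_1\Phi_{\min}/r-2\Phi_{\min}^4\gtrsim\Phi_{\min}.
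\]
Now restrict the inequality
\[
|m_i-m_j|\le|f(X_0)-m_i|+|f(X_1)-f(X_0)|+|f(X_1)-m_j|
\]
to the event $\{X_0\in G^{(i)},X_1\in G^{(j)}\}$ and take norms. By \eqref{IneqLocal},
\[
|m_i-m_j|\,F(G^{(i)},G^{(j)})^{1/2}\le(4r+1)D(f).
\]
Every vertex is at most $k-1$ edges from vertex $1$, so $|m_i-m_1|\lesssim\Phi_{\min}^{-1/2}D(f)$ for all $i$. Combining this with \eqref{IneqLocal},
\begin{equation}\label{IneqGood}
\|(f-m_1)\one_G\|\lesssim\Phi_{\min}^{-1/2}D(f).
\end{equation}

\medskip
\textbf{Step 3: The tails.}
Let $g\in L^2(\pi)$ and $u=g\one_{G^c}$. Integrate the inequality
\[
2u(x)u(y)\le u(x)^2\frac{V(y)}{V(x)}+u(y)^2\frac{V(x)}{V(y)}
\]
against the symmetric measure $\pi(dx)Q(x,dy)$. As in \cite[Inequality (9)]{TM20}, this gives
\begin{equation}\label{IneqSchur}
\langle u,Qu\rangle\le\int u^2\,\frac{QV}{V}\,d\pi .
\end{equation}
Since $u$ vanishes on $G$, the right side is at most $(1-1/r)\|u\|^2$. Hence $\sqrt{2/r}\,\|u\|\le D(u)\le D(g)+2\|g\one_G\|$, and so
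\begin{equation}\label{IneqTail}
\|g\|\lesssim D(g)+\|g\one_G\| .
\end{equation}
Taking $g=1$ shows that $\pi(G)\gtrsim1$. Taking $g=f-m_1$ and using \eqref{IneqGood} shows that
\begin{equation}\label{IneqTop}
\|f-m_1\|\lesssim\Phi_{\min}^{-1/2}D(f).
\end{equation}

\medskip
\textbf{Step 4: The negative spectrum.}
Divide $\Omega$ into the two classes $\{f\ge0\}$ and $\{f<0\}$, and let $H$ be the event that $X_0$ and $X_1$ lie in the same class. Given $x\in G^{(i)}$, let $A$ be a class with $\pi|_{S^{(i)}}(A)\ge\frac12$. Choose $t\in\{r,r+1\}$ so that a path from $x$ that alternates between the classes is outside $A$ at time $t$. By \eqref{IneqHalf}, the path $\hat X_0,\ldots,\hat X_{r+1}$ started at $x$ fails to alternate with probability at least $\frac14$. Integrating over $x\in G$, a union bound and \eqref{IneqRestrict} give
\[
\tfrac14\pi(G)\le(r+1)\big(\P[H]+\Phi_{\max}\big).
\]
As $\pi(G)\gtrsim1$ and $\Phi_{\max}\le e^{-c\beta}$, it follows that $\P[H]\gtrsim1$.

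Apply \eqref{IneqTop} to $|f|$. Since $D(|f|)\le D_+(f)$, there is a constant $a\ge0$ with
\[
\big\||f|-a\big\|\lesssim\Phi_{\min}^{-1/2}D_+(f).
\]
On $H$ we have $|f(X_0)|\le|f(X_0)+f(X_1)|$, so $a\,\P[H]^{1/2}\le D_+(f)+\big\||f|-a\big\|$. Thus
\begin{equation}\label{IneqBottom}
\|f\|\le a+\big\||f|-a\big\|\lesssim\Phi_{\min}^{-1/2}D_+(f).
\end{equation}

If $\pi(f)=0$, then $\|f\|\le\|f-m_1\|$. Substituting \eqref{IneqTop} and \eqref{IneqBottom} into \eqref{EqRayleigh} therefore gives $\lambda_\beta\gtrsim\Phi_{\min}$.
\end{proof}

\begin{remark}[Covering Sets]
One could also repair \eqref{IneqOldDrift} by asking for \eqref{IneqLevel} only outside the larger set $W=\cup_iW^{(i)}$, where $G^{(i)}\subset W^{(i)}\subset S^{(i)}$. The proof covers this weaker reading too. Condition (3.2) of \cite{MPS18} gives $\P_x[\tau_{G^{(i)}\cup(S^{(i)})^c}>r]\le\frac12$ for $x\in W^{(i)}$, after increasing $r$. By Part \textbf{(4)}, the chain started anywhere in $W$ then visits $G$ by time $r$ with probability at least $\frac12-rk\Phi_{\min}^4\ge\frac14$. When it does,
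\[
|g(X_0)|\le\sum_{t<r}|g(X_{t+1})-g(X_t)|+\sum_{t\le r}|(g\one_G)(X_t)| .
\]
Hence $\|g\one_W\|\le2rD(g)+2(r+1)\|g\one_G\|$. Step 3 gives \eqref{IneqTail} with $W$ in place of $G$, and this bound recovers \eqref{IneqTail} itself. The drift condition is used nowhere else.
\end{remark}

\section{Application to Mixtures of Gaussians}\label{SecAppl}

\begin{defn}[Random Walk Metropolis Chain]
Given a target density $\rho$ on $\mathbb R$ and a step size $\sigma$, this chain proposes $y\sim\mathcal N(x,\sigma^2)$ from its current state $x$. It moves to $y$ with probability $\min(1,\rho(y)/\rho(x))$ and otherwise stays at $x$.
\end{defn}

Let $K_\sigma$ be this kernel for the target \eqref{EqMixture}. Write $\lambda(K_\sigma)$ and $\Phi(K_\sigma)$ for its spectral gap and conductance. The modes are $S^{(1)}=(-\infty,0)$ and $S^{(2)}=[0,\infty)$. By symmetry they have the same conductance, which we call $\Phi_\sigma$. We state two results and then prove them in turn.

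\begin{thm}\label{ThmCut}
The conductance of the modes satisfies $\lim_{\sigma\to0}\sigma^2\log\Phi_\sigma=-\frac25$.
\end{thm}

\begin{thm}\label{ThmGap}
The spectral gap and conductance of $K_\sigma$ satisfy
\[
\lim_{\sigma\to0}\frac{\log\lambda(K_\sigma)}{\log\Phi_\sigma}=\lim_{\sigma\to0}\frac{\log\Phi(K_\sigma)}{\log\Phi_\sigma}=1 .
\]
\end{thm}

\begin{remark}
Theorem \ref{ThmGap} is the spectral part of \cite[Theorem 2]{MPS18}. Theorem 1 of that paper gives $-\frac12$ for the limit in Theorem \ref{ThmCut}. Its proof uses $(1+x)^2+(y-x)^2\ge1$ for $x<0<y$, which fails near $(x,y)=(-\frac12,0)$. The cheapest crossing is in fact a single jump from about $-\frac15$ to about $\frac15$.
\end{remark}

For both proofs, put $\beta=\sigma^{-1}$ and rescale space by $\beta$, which changes neither gaps nor conductances. The rescaled kernel $Q$ has step size $1$ and target density $\rho(x)=\frac12(\phi(x-\beta)+\phi(x+\beta))$, where $\phi$ is the standard normal density. With $\delta(x)=\big||x|-\beta\big|$,
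\begin{equation}\label{IneqDensity}
\tfrac12\phi(\delta(x))\le\rho(x)\le\phi(\delta(x)).
\end{equation}

\begin{proof}[Proof of Theorem \ref{ThmCut}]
Since $\rho$ is even,
\[
\Phi_\sigma=2\int_0^\infty\!\!\int_0^\infty\min(\rho(u),\rho(v))\,\phi(u+v)\,du\,dv .
\]
On the square $[\beta/5,\beta/5+1]^2$ the integrand is $e^{-2\beta^2/5+O(\beta)}$, which gives the lower bound. For the upper bound we may assume by symmetry that $v=u+z$ with $z\ge0$. The integrand is then at most $\phi(u-\beta)\phi(2u+z)$, and
\[
(u-\beta)^2+(2u+z)^2\ge\tfrac45\beta^2+5(u-\beta/5)^2+z^2 .
\]
Hence $\Phi_\sigma=O(e^{-2\beta^2/5})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmGap}]
We check Assumptions \ref{Assume} with $G^{(i)}=S^{(i)}\cap[-3\beta,3\beta]$. Part \textbf{(1)} follows from Theorem \ref{ThmCut}, and Part \textbf{(5)} is empty because $k=2$. The move in Part \textbf{(4)} requires an increment longer than $3\beta$ in a given direction. Its probability is at most $e^{-9\beta^2/2}$, which is less than $\Phi_\sigma^4$ for large $\beta$.

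For Part \textbf{(3)}, let $V=e^{\delta}$ and $L\in\{Q,\hat Q\}$, and suppose that $\delta(x)\ge65$. For a proposal $y\sim\mathcal N(x,1)$, let $\Delta=\delta(y)-\delta(x)$ and let $\alpha$ be the probability that $L$ accepts it. Then
\[
(LV)(x)/V(x)-1=\E[\alpha(e^\Delta-1)].
\]
If $\Delta>0$, then \eqref{IneqDensity} gives $\alpha\le2e^{-65\Delta}$, so $\alpha(e^\Delta-1)\le2\Delta e^{-64\Delta}\le\frac1{64}$. With probability more than $\frac18$, the proposal moves a distance between $1$ and $2$ towards whichever of $\pm\beta$ lies in the mode of $x$. Such a proposal stays in that mode and has $\alpha\ge\frac12$ and $e^\Delta-1\le-\frac12$. The expectation is therefore at most $\frac1{64}-\frac1{32}$, that is,
\begin{equation}\label{IneqGaussDrift}
(LV)(x)\le\tfrac{63}{64}V(x)\qquad\text{whenever }\delta(x)\ge65 .
\end{equation}
Since $\delta>2\beta$ outside $G$, Part \textbf{(3)} follows.

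For Part \textbf{(2)} we use Harris' theorem, in the following quantitative form \cite[Theorems 1.2 and 1.3]{HM11}. Suppose that a kernel $L$ and a function $V\ge0$ satisfy $LV\le\gamma V+b$ with $0<\gamma<1$. Suppose also that $L(x,\cdot)\ge\epsilon\nu$ whenever $V(x)\le R$, where $\epsilon>0$, $\nu$ is a probability measure and $R>2b/(1-\gamma)$. Then $L$ has a unique stationary law $\mu$, and
\[
\|L^t(x,\cdot)-\mu\|_{\TV}\le C(1+V(x))\theta^t,
\]
where $C<\infty$ and $\theta<1$ depend only on $\gamma,b,R,\epsilon$.

We apply this to $\hat Q$ on $S^{(2)}$; the other mode is symmetric. As $\delta$ is $1$-Lipschitz, $\hat QV\le\E[e^{|Z|}]\,V$ for a standard normal $Z$. With \eqref{IneqGaussDrift}, this gives $\hat QV\le\frac{63}{64}V+b$ for an absolute constant $b\ge1$. Take $R=129b$. If $V(x)\le R$, then by \eqref{IneqDensity} the accepted moves from $x$ have density at least $\frac12e^{-1/2}\phi(1+\log R)$ on $[\beta,\beta+1]$. Thus $C$ and $\theta$ do not depend on $\beta$. Since $V\le e^{2\beta}$ on $G$, Part \textbf{(2)} holds with $r=O(\beta)$, and Theorem \ref{ThmMain} applies.
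\end{proof}

\appendix

\section{Counterexamples to the Uncorrected Hypotheses}\label{SecAppendix}

We show that neither correction in Remark \ref{RemCompare} can be omitted. Each example satisfies Assumptions 3.3 of \cite{MPS18} as printed, together with one of the two corrections, and violates \eqref{EqMain}. In both, $\pi$ is uniform on an interval. The chain jumps from $x$ with a positive symmetric density $p(x,y)$ with respect to Lebesgue measure, and otherwise stays at $x$. It is therefore reversible and ergodic. We take $\beta\ge3$, so that the holding probability is at least $\frac13$. This gives the required lower bound on $Q(x,S^{(i)})$ for $x\in S^{(i)}$. We also take $W^{(i)}=G^{(i)}$, so that the covering sets are bounded and the condition on $W^{(i)}\setminus G^{(i)}$ is empty.

\begin{example}[The Centre of the Ball]
Let $S^{(1)}=[-3,0)$ and $S^{(2)}=[0,3]$. Put $\eta=e^{-\beta^2}$, $T=(3-\eta,3]$ and $G^{(i)}=S^{(i)}\setminus T$. Define
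\[
p(x,y)=\begin{cases}
1/6&\text{if $x,y$ lie in the same good set},\\
e^{-\beta}&\text{if $x,y$ lie in different good sets},\\
\eta&\text{if $x\in T$ or $y\in T$}.
\end{cases}
\]
Both modes have conductance $(3+o(1))e^{-\beta}$.

From outside $T$, a step enters $T$ with probability $\eta^2$. The chance of entering $T$ within $\Phi_{\min}^{-2}$ steps is thus $o(\Phi_{\min}^4)$. This gives conditions (3.3), (3.9) and (3.11) of \cite{MPS18}, on leaving the covering sets and on entering a mode outside its good set. From $G^{(i)}$, each step of $\hat Q$ draws a fresh uniform point of $G^{(i)}$ with probability at least $\frac13$. After $t=\lceil\beta^2\rceil$ steps, its distance from $\pi|_{S^{(i)}}$ is at most $(2/3)^t+t\eta^2+\eta=o(\beta^{-2}\Phi_{\min})$, which is the mixing condition. Connectedness holds with threshold $1$. Finally, take $s_1=-\frac32$ and $s_2=\frac32$. Then $V\le e^{3\beta/2}$ everywhere, so \eqref{IneqOldDrift} holds with $\ell=\frac32$, $m=2$, $r_3=2$ and $r_4=1$.

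However, $\lambda_\beta\le2\Phi_\beta\le2\Phi(T)\le12e^{-\beta^2}$. Both ratios in \eqref{EqMain} tend to infinity.
\end{example}

\begin{example}[The Connectedness Threshold]
Divide $[-2,2)$ into four unit intervals $S^{(i)}=G^{(i)}$. Let $p=\frac12$ within each interval. Let $p=e^{-\beta}$ between $S^{(1)}$ and $S^{(2)}$ and between $S^{(3)}$ and $S^{(4)}$, and let $p=e^{-2\beta}$ elsewhere. Every mode has conductance $(1+o(1))e^{-\beta}$, and the restricted chain is within $2^{-t}$ of its target after $t$ steps. Condition \eqref{IneqOldDrift} holds with the $s_i$ at the midpoints, $\ell=\frac12$ and $m=1$. Since $G=\Omega$, condition \eqref{IneqLevel} and conditions (3.3), (3.9) and (3.11) of \cite{MPS18} are trivial. The printed connectedness condition holds with $r_5=e^{-\beta}/3$.

However, \eqref{IneqEasy} with $S=S^{(1)}\cup S^{(2)}$ gives $\lambda_\beta\le2\Phi_\beta\le4e^{-2\beta}$. Both ratios in \eqref{EqMain} have lower limit at least $2$.
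\end{example}

\end{document}
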